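\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Finite-Time Distributed Adaptive Optimization of General Convex Functions from Relative Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers distributed convex optimization for agents that sense only the directions to their neighbors. An adaptive algorithm of Lin and Ren minimizes the team objective function asymptotically. We add one local filter to it, modify its gain law, and prove that single-integrator agents then reach an exact minimizer in finite time, with bounded gains and inputs and without exchanging messages. The local objective functions may be any convex functions for which the team problem has a nonempty bounded solution set. Neither differentiability nor any growth condition at the minimizers is needed. The graph may switch among connected graphs with no dwell time, and the agents may have different constraint sets with a common interior point. The result is extended to double-integrator agents. We also prove that, in dimension at least two, uniform joint connectivity does not allow finite-time optimization by any deterministic algorithm that measures the objective functions only at the agents' positions.

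\vspace{0.1cm}
\noindent{\bf Keywords}: Distributed optimization, Finite-time convergence, Adaptive gains, Self-contracted curves
\end{abstract}

\section{Introduction}
Distributed optimization asks a group of agents to agree on a minimizer of a sum of functions, each of which is available to a single agent. Asymptotic solutions are by now well developed. For example, article \cite{NO} combined averaging with subgradient steps, article \cite{GC} used integral feedback, and article \cite{LRYG} allowed nonuniform constraints and switching graphs. Nonsmooth coupling greatly reduces the information that has to pass between agents. Article \cite{ZYB} used only the signs of relative states. The work closest to ours, by Lin and Ren \cite{LR}, used only the directions to the neighbors, weighted by adaptive gains. Its main theorem states that the agents agree in finite time and minimize the team objective function as $t\to+\infty$. It assumes that each local function is continuously differentiable with a nonempty bounded set of minimizers, and that the graph is always connected and has a dwell time. The convergence to the optimum can be very slow (see Section~\ref{sec:ex}).

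Other works make the optimization itself terminate. Article \cite{LRF} did so for differentiable functions by means of auxiliary tracking and estimation variables that neighbors exchange. Article \cite{GBHP} obtained fixed-time convergence on switching graphs by exchanging gradient or Hessian information, assuming an invertible Hessian, strong convexity or the Polyak--\L ojasiewicz inequality. It also surveys earlier finite-time designs. Zero-gradient-sum methods, a family built on strong convexity, have recently been extended to prescribed-time convergence on directed graphs \cite{ZGS}. For a single agent, finite-time momentum flows were studied in \cite{ZLN,Shi}, for differentiable functions under additional hypotheses. Moreover, bounded gradient curves of convex functions have finite length \cite{MP,DDDL}, so a single agent that follows such a curve at unit speed arrives in finite time. In a network, however, no agent knows the team gradient, and normalizing the local gradients changes the point to which the agents converge.

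In this paper, we obtain finite-time optimization for general convex functions while keeping the sensing model of \cite{LR}. Theorem~\ref{th1} replaces the asymptotic conclusion of \cite[Theorem~1]{LR} by exact optimality after a finite time. It also removes differentiability, the assumption on the individual minimizers and the dwell time, and it admits local constraints. To our knowledge, finite-time distributed optimization with bounded gains has not been established for this class of functions, even when messages are allowed. Theorem~\ref{th2} treats double integrators. Theorem~\ref{th3} shows that connectivity cannot be weakened to uniform joint connectivity.

Notations. $\mathcal I=\{1,\dots,n\}$; $\|\cdot\|$ is the Euclidean norm; $\bx$ is the stack of $x_1,\dots,x_n\in\R^m$; $d_Y(s)$ is the distance from $s$ to the set $Y$; $\partial f$ is the subdifferential of a convex function $f$; $\sgn$ is the componentwise sign; and $\Sgn(s)$ is $\{s/\|s\|\}$ for $s\ne0$ and the closed unit ball for $s=0$. Relations that involve time derivatives or inputs are meant to hold for almost every $t$.

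\section{Preliminaries}
This section collects what we need about graphs, convex sets and curves. The agents are the nodes of an undirected graph $\mathcal G(t)$, and $N_i(t)$ is the set of neighbors of agent $i$. The set of times at which a given edge is present is always assumed measurable.

The subgradients of a convex function $\R^m\to\R$ are bounded on bounded sets, and those of $d_Y$, for $Y$ closed and convex, have norm at most one. The derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. In particular, $\frac{d}{dt}\|z\|=\sigma^\top\dot z$ for all $\sigma\in\Sgn(z)$.

\begin{lemma}[\cite{GPR}]\label{le1}
Let $\Omega_1,\dots,\Omega_n$ be closed convex sets whose intersection $\Omega$ contains the closed ball with center $y_0$ and radius $r>0$. Then $d_\Omega(s)\le r^{-1}\|s-y_0\|\max_i d_{\Omega_i}(s)$ for all $s$.
\end{lemma}
\begin{proof}
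Let $d=\max_i d_{\Omega_i}(s)>0$, and let $\pi_i$ be the projection of $s$ onto $\Omega_i$. The point $(rs+dy_0)/(r+d)$ is a convex combination of $\pi_i$ and $y_0+\frac rd(s-\pi_i)$, so it lies in every $\Omega_i$. Its distance from $s$ is at most $d\|s-y_0\|/r$.
\end{proof}

A curve that satisfies (\ref{sc}) below with $\eta=0$, for every starting time $a$, is called self-contracted. The next lemma adapts the mean-width argument of \cite{MP,DDDL} to an additive error. Carath\'eodory's theorem is used as in \cite[Lemma~3.1]{DDD}.

\begin{lemma}\label{le2}
Let $x:[a,\beta]\to\R^m$ be continuous, let $\eta\ge0$, and suppose that
\begin{equation}\label{sc}
\|x(t)-x(t')\|\le\|x(a)-x(t')\|+\eta\qquad\text{for } a\le t\le t'\le\beta .
\end{equation}
Define the nonincreasing function $W(t)=\int\max_{\tau\in[t,\beta]}v^\top x(\tau)\,d\mu(v)$, where $\mu$ is the uniform probability measure on the unit sphere. Then, for all $b\in[a,\beta]$,
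\[
\|x(b)-x(a)\|\le6(m+1)\eta+C_m[W(a)-W(b)],
\]
where $C_m$ depends only on $m$.
\end{lemma}
\begin{proof}
We may assume that $d=\|x(b)-x(a)\|>6(m+1)\eta$. For $t\ge b$, let $A(t)=\|x(a)-x(t)\|$. By (\ref{sc}), $d\le2A(t)+\eta$, and so $A(t)\ge d/3>2(m+1)\eta$. Let $e(t)=[x(a)-x(t)]/A(t)$. For $b\le t\le t'$, the law of cosines and (\ref{sc}) give
\[
2A(t)A(t')\,e(t)^\top e(t')\ge A(t)^2-2\eta A(t')-\eta^2\ge-2\eta A(t').
\]
Hence $e(t)^\top e(t')\ge-c^2$, where $c=(2m+2)^{-1/2}$.

Let $\bar e$ be the point of least norm in the convex hull of $e([b,\beta])$. It is a convex combination of $m+1$ of the vectors $e(t)$, with weights $\lambda_l$. Thus $\|\bar e\|^2\ge\sum_l\lambda_l^2-c^2\ge c^2$. Since $\bar e^\top e(t)\ge\|\bar e\|^2$, every unit vector $v$ within distance $c/2$ of $\bar e/\|\bar e\|$ satisfies
\[
v^\top[x(a)-x(t)]\ge cA(t)/2\ge cd/6\qquad\text{for all } t\in[b,\beta].
\]
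These $v$ form a cap whose measure $\mu_m>0$ depends only on $m$. Therefore $W(a)-W(b)\ge\mu_m cd/6$.
\end{proof}

\section{Distributed Optimization Problem}
We first consider agents of the form
\begin{equation}\label{si}
\dot x_i(t)=u_i(t),\qquad i\in\mathcal I,
\end{equation}
with position $x_i\in\R^m$ and input $u_i\in\R^m$. Agent $i$ has a convex function $f_i:\R^m\to\R$ and a closed convex set $\Omega_i$. It measures its own position, subgradients of $f_i$ and $d_{\Omega_i}$ at that position, and the direction to each current neighbor. The team has to solve
\begin{equation}\label{prob}
\text{minimize }\sum_{i=1}^nf_i(x_i)\qquad\text{subject to } x_1=\dots=x_n\in\Omega\triangleq\bigcap_{i=1}^n\Omega_i .
\end{equation}

\begin{assumption}\label{as1}
$\Omega$ has an interior point, and the set $X$ of minimizers of $\sum_if_i$ over $\Omega$ is nonempty and bounded.
\end{assumption}

\begin{assumption}\label{as2}
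$\mathcal G(t)$ is connected for almost every $t$.
\end{assumption}

The hypotheses of \cite{LR} imply both assumptions. Indeed, there $\Omega_i=\R^m$, and each $f_i$ has a nonempty bounded set of minimizers, which makes each $f_i$, and hence the sum, coercive. Under Assumption~\ref{as1}, an individual $f_i$ may be unbounded below.

\section{Main Results}
\subsection{Single-Integrator Multi-Agent Systems}
For system (\ref{si}), we propose the algorithm
\begin{equation}\label{alg}
\begin{aligned}
u_i&=w_i+\gamma_i\sigma_i,\\
\dot z_i&=w_i-\|z_i\|^{1/2}\sigma_i,\qquad z_i(0)=0,\\
w_i&=\sum_{j\in N_i(t)}q_{ij}b_{ij}-g_i-p_i\nu_i,
\end{aligned}
\end{equation}
where
\begin{equation}\label{sel}
b_{ij}=-b_{ji}\in\Sgn(x_j-x_i),\quad g_i\in\partial f_i(x_i),\quad\nu_i\in\partial d_{\Omega_i}(x_i),\quad\sigma_i\in\Sgn(z_i).
\end{equation}
The gains $q_{ij}=q_{ji}$ and $p_i$ start at zero and are constant on each \emph{period} $[k,k+1)$, $k=0,1,\dots$. With $\mathbf 1\{\cdot\}$ denoting an indicator, the adaptation laws are
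\begin{equation}\label{gain}
\begin{aligned}
q_{ij}(k+1)&=q_{ij}(k)+\sgn\int_k^{k+1}\mathbf 1\{j\in N_i(t),\ x_j(t)\ne x_i(t)\}\,dt,\\
p_i(k+1)&=p_i(k)+\sgn\int_k^{k+1}\mathbf 1\{x_i(t)\notin\Omega_i\}\,dt,\\
\gamma_i(t)&=\Big(1+\Big\lfloor\max_{\tau\le t}\|x_i(\tau)-x_i(0)\|\Big\rfloor\Big)^{-1}.
\end{aligned}
\end{equation}

Without constraints, $w_i$ has the form of the input in \cite{LR}. The new state $z_i$ filters this signal and is never transmitted. The idea is that, once the agents move together, the coupling forces feed a descent direction of the whole team into each filter. The term $\gamma_i\sigma_i$ then pushes in that direction at a speed that does not vanish with the slope. The law for $\gamma_i$ prevents this push from driving the agents to infinity.

\begin{remark}
A solution is a locally absolutely continuous trajectory that satisfies (\ref{si}) and (\ref{alg})--(\ref{gain}) almost everywhere, for some choice of the vectors in (\ref{sel}). Between two changes of the gains, this is a locally bounded differential inclusion with compact convex values, measurable in time and upper semicontinuous in the state. Hence local solutions exist, and every Filippov solution is a solution in our sense \cite{Fil}.
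\end{remark}

\begin{theorem}\label{th1}
Let Assumptions \ref{as1} and \ref{as2} hold, and fix any initial positions. Every solution of (\ref{si}) under (\ref{alg})--(\ref{gain}) extends to $[0,+\infty)$ and has the following properties, where $M$ depends neither on the solution nor on the switching signal $\mathcal G(\cdot)$.
\begin{enumerate}
\item[(a)] $\|x_i\|$, $\|z_i\|$, $\|u_i\|$, $q_{ij}$, $p_i$ and $1/\gamma_i$ are at most $M$. In particular, the gains change finitely many times.
\item[(b)] There is a finite $T$ such that, for all $t\ge T$,
\begin{equation}\label{goal}
x_1(t)=\dots=x_n(t)\in X,\qquad z_1(t)=\dots=z_n(t)=0 .
\end{equation}
\item[(c)] The set of times at which (\ref{goal}) fails has measure at most $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x^*\in X$ and let $\bx^*$ be the stack of $n$ copies of $x^*$. Define
\begin{align*}
F(s)&=\sum_i[f_i(s)-f_i(x^*)],\qquad
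\Delta(\bx)=\max_{i,j}\|x_i-x_j\|+\sum_id_{\Omega_i}(x_i),\\
\Pi(t)&=\frac12\sum_i\sum_{j\in N_i(t)}q_{ij}\|x_i-x_j\|+\sum_ip_id_{\Omega_i}(x_i).
\end{align*}
Since $q_{ij}b_{ij}=-q_{ji}b_{ji}$ and $d_{\Omega_i}$ is convex,
\begin{equation}\label{basic}
\sum_i(x_i-y)^\top w_i\le-\Pi-\sum_i(x_i-y)^\top g_i\qquad\text{for all } y\in\Omega .
\end{equation}

\emph{Step 1: The positions are bounded.}
Let $V=\|\bx-\bx^*\|$. From (\ref{basic}) and the convexity of $f_i$,
\begin{equation}\label{Vdot}
V\dot V\le-\Pi-\sum_i[f_i(x_i)-f_i(x^*)]+\sum_i\gamma_i\|x_i-x^*\| .
\end{equation}
Bounding each $f_i$ below by a supporting affine function at $x^*$, and using $\gamma_i\le1$, we get $\dot V\le c_0$ for a constant $c_0$. So on bounded time intervals $\bx$, $w_i$ and $z_i$ are bounded, and $\gamma_i$ has finitely many jumps. Every solution therefore extends to $[0,+\infty)$.

For a positive integer $Q$, call a period \emph{$Q$-bad} if some gain $q_{ij}$ or $p_i$ that is smaller than $Q$ is raised at its end. There are at most $n^2Q$ such periods. At almost every time in any other period, each term of $\Pi$ has either a gain of at least $Q$ or a zero distance. By Assumption~\ref{as2},
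\begin{equation}\label{pen}
\Pi\ge Q\Delta(\bx)\qquad\text{outside the $Q$-bad periods.}
\end{equation}

Consider the convex function $\Phi_Q(\bx)=\sum_i[f_i(x_i)-f_i(x^*)]+Q\Delta(\bx)$, which vanishes at $\bx^*$. Take $R_0>\sqrt n\,\operatorname{diam}X$. At each point of the sphere $\|\bx-\bx^*\|=R_0$, either $\Delta>0$, or the point is feasible and not optimal. The increasing open sets $\{\Phi_Q>0\}$ therefore cover the sphere. By compactness, there are $Q_1$ and $c_1>0$ with $\Phi_{Q_1}\ge c_1R_0$ on the sphere. Convexity then gives $\Phi_{Q_1}\ge c_1V$ whenever $V\ge R_0$.

By (\ref{gain}), the last sum in (\ref{Vdot}) is at most $c_2=n+\sum_i\|x_i(0)-x^*\|$. Let $R_1=\max\{V(0),R_0,c_2/c_1\}$. By (\ref{Vdot}) and (\ref{pen}), $\max\{V,R_1\}$ is nonincreasing outside the $Q_1$-bad periods. It grows by at most $c_0$ in each bad period. Hence
\[
V(t)\le R\triangleq R_1+c_0n^2Q_1\qquad\text{for all } t .
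\]
It follows that $\gamma_i\ge\gamma\triangleq1/(1+2R)$, and that $\|g_i\|\le G$ for a constant $G$.

\emph{Step 2: Agreement and feasibility.}
Let $V_1\le R$ be the distance from $\bx$ to the closed convex set $\mathcal C=\{(y,\dots,y):y\in\Omega\}$. We have $d_{\Omega_i}(x_1)\le\Delta(\bx)$ and $\|x_i-x_1\|\le\Delta(\bx)$ for all $i$. So Lemma~\ref{le1} and Step~1 give $V_1\le\kappa\Delta(\bx)$ for a constant $\kappa>0$. Apply (\ref{basic}) with $(y,\dots,y)$ the projection of $\bx$ onto $\mathcal C$. This yields
\[
V_1\dot V_1\le-\Pi+\sqrt n(G+1)V_1 .
\]
Choose an integer $Q_2\ge\kappa[\sqrt n(G+1)+1]$. Outside the $Q_2$-bad periods, (\ref{pen}) gives $\dot V_1\le-1$ whenever $V_1>0$. Thus $V_1$ can be positive only in a $Q_2$-bad period, in the $R$ time units after one, or in $[0,R]$. So $V_1$ vanishes identically on all but at most $K=(n^2Q_2+1)(R+2)$ periods.

Only these exceptional periods can raise a gain, so $q_{ij},p_i\le K$ and $\|w_i\|\le nK+G$. From $\frac d{dt}\|z_i\|\le\|w_i\|-\|z_i\|^{1/2}$ we get $\|z_i\|\le(nK+G)^2$. This proves (a).

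Remove from $[0,+\infty)$ the exceptional periods and the jump times of the $\gamma_i$. At most $K+2nR+1$ intervals remain, and one of them is unbounded. We call them \emph{regular}. On a regular interval, the $\gamma_i$ are constant and all agents have the same position $x(t)\in\Omega$.

\emph{Step 3: An energy function.}
On a regular interval, $\dot x=w_i+\gamma_i\sigma_i$ for every $i$, and (\ref{basic}) gives
\begin{equation}\label{sub}
F(x)-F(y)\le\sum_iw_i^\top(y-x)\qquad\text{for all } y\in\Omega .
\end{equation}
Taking $y=x(t\pm h)$ and letting $h\downarrow0$ shows that $\frac d{dt}F(x)=-\sum_iw_i^\top\dot x$. Define
\[
E=F(x)+\sum_i\gamma_i\|z_i\|\ge0 .
\]
Then
\begin{equation}\label{Edot}
\dot E=\sum_iw_i^\top(\gamma_i\sigma_i-\dot x)-\sum_i\gamma_i\|z_i\|^{1/2}
=-\sum_i\|w_i\|^2-\sum_i\gamma_i\|z_i\|^{1/2}.
\end{equation}
By (a), $E\le\bar E$ for a constant $\bar E$. From now on, $C$ denotes constants that depend only on $m$, $n$, $R$ and $\bar E$. We shall prove the following.

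\smallskip
\noindent\emph{Claim. If $[\alpha,\beta]$ lies in a regular interval and $E(\beta)>0$, then $\beta-\alpha\le C$.}
\smallskip

The condition $E=0$ is the same as (\ref{goal}). So the claim says that (\ref{goal}) holds on each regular interval after its first $C$ time units, which gives (b) and (c). In the remaining steps, $[\alpha,\beta]$ is as in the claim.

\emph{Step 4: Two estimates for a point below the current energy level.}
Let $[a,b]\subset[\alpha,\beta]$, and let $y\in\Omega$ satisfy $\|y-x^*\|\le R$. Suppose that
\[
E(a)\le\varepsilon\le\bar E,\qquad0<\delta\le E(b)-F(y).
\]
Note that $\delta\le\varepsilon$. We show that
\begin{align}
b-a&\le\frac{E(a)-E(b)}{\gamma\delta}\max_{t\in[a,b]}\|x(t)-y\|+C\frac{\varepsilon^{5/4}}\delta,\label{time}\\
\|x(b)-y\|&\le\|x(a)-y\|+C\frac{\varepsilon^{5/4}}\delta.\label{dist}
\end{align}

Let $\omega=\max_i\|w_i\|$ and $\rho=\sum_i\|z_i\|^{1/2}$. On $[a,b]$ we have $\|\dot x\|\le1+\omega$ and $\sum_i\|z_i\|\le\rho^2\le n\varepsilon/\gamma$. By (\ref{Edot}), $\omega^2+\gamma\rho\le-\dot E$. Hence
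\begin{equation}\label{int}
\int_a^b\omega^2\le\varepsilon,\qquad\int_a^b\rho^2\le C\varepsilon^{3/2},\qquad\int_a^b\rho\omega\le C\varepsilon^{5/4},
\end{equation}
where the last bound follows from the first two by the Cauchy--Schwarz inequality. Put
\[
P=\sum_iz_i^\top(y-x)=\sum_i\|z_i\|\sigma_i^\top(y-x),\qquad H=\sum_i\|z_i\|^{1/2}\sigma_i^\top(y-x).
\]
Then $\dot P=\sum_iw_i^\top(y-x)-H-\sum_iz_i^\top\dot x$. Using (\ref{sub}) and the boundedness of $\rho$, we obtain on $[a,b]$
\begin{equation}\label{master}
\delta\le E-F(y)\le\dot P+H+\rho^2(2+\omega)\le\dot P+H+C(\rho^2+\rho\omega).
\end{equation}

We shorten the interval so that $P$ is small at its ends. Let $h=\varepsilon^{1/4}\le\varepsilon^{5/4}/\delta$. If $b-a>2h$, then by (\ref{int}) there are $a'\in[a,a+h]$ and $b'\in[b-h,b]$ at which $|P|\le2R\rho^2\le C\varepsilon^{5/4}$. If $b-a\le2h$, set $a'=b'=a$. In both cases, $[a,b]\setminus[a',b']$ has measure at most $2h$, and the increments of $P$ and of $\min\{P,0\}$ over $[a',b']$ are at most $C\varepsilon^{5/4}$.

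Now integrate (\ref{master}) over $[a',b']$, using (\ref{int}) and $H\le\rho\|x-y\|\le-\dot E\|x-y\|/\gamma$. Dividing by $\delta$ and adding $2h$ gives (\ref{time}).

To prove (\ref{dist}), we distinguish two cases according to the sign of $P$. If $P>0$, then $\sigma_i^\top(y-x)>0$ for some $i$. Since $\dot x=w_i+\gamma_i\sigma_i$, this gives
\begin{equation}\label{approach}
\frac d{dt}\|x-y\|\le\omega\qquad\text{where } P>0 .
\end{equation}
If $P\le0$ and $\rho>0$, then $\sigma_j^\top(y-x)\le0$ for some $j$. For every $i$ we have $\gamma_i\sigma_i=\gamma_j\sigma_j+w_j-w_i$, and so $\sigma_i^\top(y-x)\le4R\omega/\gamma$. Thus $H\le C\rho\omega$, which also holds when $\rho=0$.

Let $J=\{t\in[a',b']:P(t)\le0\}$, with measure $|J|$. The integral of $\dot P$ over $J$ is the increment of $\min\{P,0\}$ over $[a',b']$. Integrating (\ref{master}) over $J$ therefore gives $\delta|J|\le C\varepsilon^{5/4}$. Use (\ref{approach}) on $[a',b']\setminus J$ and $\|\dot x\|\le1+\omega$ elsewhere. Then
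\[
\|x(b)-y\|-\|x(a)-y\|\le2h+|J|+\int_a^b\omega .
\]
Finally, (\ref{time}) gives $b-a\le C\varepsilon/\delta$, so $\int_a^b\omega\le\sqrt{(b-a)\varepsilon}\le C\varepsilon\delta^{-1/2}\le C\varepsilon^{3/2}/\delta$. This proves (\ref{dist}).

\emph{Step 5: The trajectory is nearly self-contracted.}
We show that
\begin{equation}\label{nsc}
\|x(b)-x(t)\|\le\|x(a)-x(t)\|+CE(a)^{1/8}\qquad\text{for }\alpha\le a\le b\le t\le\beta .
\end{equation}
Let $y=x(t)$, so that $F(y)\le E(t)\le E(b)$. Let $\varepsilon=E(a)$, and suppose first that $E(b)\ge\varepsilon/2$. Let $\theta$ be the first time in $[a,b]$ at which $E(\theta)\le E(b)+\varepsilon^{9/8}$. If $\theta>a$, then $E(\theta)-F(y)\ge\varepsilon^{9/8}$, and (\ref{dist}) on $[a,\theta]$ gives
\[
\|x(\theta)-y\|\le\|x(a)-y\|+C\varepsilon^{1/8}.
\]
This is trivial if $\theta=a$. On $[\theta,b]$, apply (\ref{time}) with the point $x^*$ and $\delta=\varepsilon/2$ to get $b-\theta\le C\varepsilon^{1/8}$. Then
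\[
\|x(b)-x(\theta)\|\le(b-\theta)+\sqrt{(b-\theta)\varepsilon}\le C\varepsilon^{1/8},
\]
and (\ref{nsc}) follows in this case.

In general, divide $[a,b]$ at the first times at which $E$ equals $\varepsilon/2,\varepsilon/4,\dots$. There are finitely many pieces because $E(b)>0$. The first case applies to each piece, and the errors add up to at most $C\sum_{k\ge0}(2^{-k}\varepsilon)^{1/8}\le C\varepsilon^{1/8}$.

\emph{Step 6: Proof of the claim.}
Let $\varepsilon_k=E(\alpha)k^{-16}$ and $\delta_k=\varepsilon_{k+1}-\varepsilon_{k+2}$ for $k\ge1$. By the mean value theorem, $\varepsilon_k-\varepsilon_{k+1}\le16E(\alpha)k^{-17}$ and $\delta_k\ge16E(\alpha)(3k)^{-17}$. Hence
\[
\frac{\varepsilon_k-\varepsilon_{k+1}}{\delta_k}\le3^{17},\qquad\frac{\varepsilon_k^{5/4}}{\delta_k}\le Ck^{-3}.
\]
Let $l$ be the largest index with $\varepsilon_l\ge E(\beta)$. For $k\le l$, let $t_k$ be the first time in $[\alpha,\beta]$ at which $E=\varepsilon_k$, so that $t_1=\alpha$.

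For $k\le l-2$, the point $y=x(t_{k+2})$ satisfies $E(t_{k+1})-F(y)\ge\delta_k$. So (\ref{time}) gives
\[
t_{k+1}-t_k\le C\max_{t\in[t_k,t_{k+1}]}\|x(t)-x(t_{k+2})\|+Ck^{-3}.
\]
For each $t\in[t_k,t_{k+1}]$, (\ref{nsc}) shows that Lemma~\ref{le2} applies on $[t,\beta]$ with $\eta=C\varepsilon_k^{1/8}\le Ck^{-2}$. As $W$ is nonincreasing,
\[
t_{k+1}-t_k\le C[W(t_k)-W(t_{k+2})]+Ck^{-2}.
\]
The terms in $W$ telescope, and $W(\alpha)-W(\beta)\le2R$. Summing over $k$, we get $t_j-\alpha\le C$ for $j=\max\{l-1,1\}$.

For the last piece, $E(\beta)>\varepsilon_{l+1}\ge\varepsilon_{j+2}\ge3^{-16}\varepsilon_j$. Applying (\ref{time}) on $[t_j,\beta]$ with $y=x^*$, $\varepsilon=\varepsilon_j$ and $\delta=3^{-16}\varepsilon_j$ gives $\beta-t_j\le C$. This proves the claim and the theorem.
\end{proof}

\begin{remark}
The constant in the claim involves the objective functions only through $R$ and $\bar E$. It does not depend on how flat they are near $X$. Part (c) bounds the total time spent away from the optimum rather than $T$ itself, because an edge that first appears at a late time has zero gain and may break the agreement again.
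\end{remark}

\begin{remark}
Compared with \cite{LR}, each agent stores $z_i$, its starting point, the gains $\gamma_i$ and $p_i$, and one bit for each gain $q_{ij}$ or $p_i$. Neighbors also update $q_{ij}$ at the same instants. Adapting a gain to the disagreement seen over a past time window goes back to \cite{LRF}. The square-root and unit-vector terms in (\ref{alg}) are those of the super-twisting algorithm \cite{Lev,NE}. The energy $E$ and the cross term $P$ are of the type used for Hamiltonian descent \cite{Mad}. What is new is their use in Steps 4--6, where the geometry of the trajectory takes the place of a growth condition.
\end{remark}

If $X$ is a single point, the agents are at rest after time $T$. Otherwise, (\ref{goal}) allows them to move together inside $X$. This motion is removed by the following \emph{stopping rule}. At each time $2^k$, $k\ge1$, every agent becomes \emph{idle}, which means that it applies $u_i=w_i$ while the rest of the algorithm is unchanged. At any other integer time, an idle agent resumes (\ref{alg}) if its $z_i$ was not identically zero during the period just ended.

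\begin{corollary}\label{co1}
Under Assumptions \ref{as1} and \ref{as2} and the stopping rule, part (a) of Theorem~\ref{th1} remains true. Moreover, for every solution there is $\hat x\in X$ such that $x_i(t)=\hat x$ for all $i$ and all sufficiently large $t$.
\end{corollary}
\begin{proof}
Steps 1 and 2 remain valid when the term $\gamma_i\sigma_i$ is dropped at some times. So (a) holds, and eventually the agents share a position $x\in\Omega$ and the gains are constant. Each agent resumes at most once between $2^k$ and $2^{k+1}$. Hence there are arbitrarily late and long intervals $[k_1,k_2)$, with integer ends, on which the set of idle agents is fixed.

If this set is empty, the claim gives (\ref{goal}) at some time of the interval. Otherwise, each idle agent has $z_i\equiv0$ on $[k_1,k_2-1]$, and so $\dot x=w_i=0$ there. Every other agent then has $w_j=-\gamma_j\sigma_j$, so $\frac d{dt}\|z_j\|\le-\gamma$ while $z_j\ne0$. After a bounded time, all $z_j$, and hence all $w_j$, vanish on a subinterval. By (\ref{sub}), $x\in X$ there. In both cases, (\ref{goal}) holds at some late time.

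While the idle set is fixed, (\ref{Edot}) holds with $\gamma_i$ replaced by $0$ for the idle agents. Starting from (\ref{goal}), it forces $E\equiv0$ and $w_i=0$, and therefore $z_i\equiv0$, for all $i$. So (\ref{goal}) persists through every change of the idle set. At the next time $2^k$, all agents become idle permanently, and $\dot x=w_i=0$ afterwards.
\end{proof}

\subsection{Double-Integrator Multi-Agent Systems}
We next consider the agents
\begin{equation}\label{di}
\dot x_i=v_i,\qquad\dot v_i=u_i,\qquad i\in\mathcal I .
\end{equation}
Given variables $y_1,\dots,y_n$, let $\phi_i$ be the single-integrator input produced by (\ref{alg})--(\ref{gain}) and the stopping rule when each $x_j$ is replaced by $y_j$. Our first algorithm uses the change of variables of \cite{LR}, and needs from the neighbors only relative positions and velocities. For a common $\lambda>0$, it is
\begin{equation}\label{d1}
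y_i=x_i+v_i/\lambda,\qquad u_i=\lambda(\phi_i-v_i).
\end{equation}
In the second algorithm, $y_i$ is an internal state, so the directions of $y_j-y_i$ have to be obtained by communication:
\begin{equation}\label{d2}
\dot y_i=\phi_i,\qquad u_i=-2\sgn(x_i-y_i)-\sgn(v_i).
\end{equation}
In both algorithms, the subgradients are evaluated at $y_i$.

\begin{theorem}\label{th2}
Let Assumptions \ref{as1} and \ref{as2} hold. Along every solution of (\ref{di}) under (\ref{d1}) or (\ref{d2}), the gains and inputs are bounded, and there is $\hat x\in X$ such that the following holds for all $i$.
\begin{enumerate}
\item[(a)] Under (\ref{d1}), $\|x_i(t)-\hat x\|+\|v_i(t)\|=O(e^{-\lambda t})$.
\item[(b)] Under (\ref{d2}), $x_i(t)=\hat x$ and $v_i(t)=0$ after a finite time.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $\dot y_i=\phi_i$. By Corollary~\ref{co1}, the gains, $y_i$ and $\phi_i$ are bounded, and all $y_i$ equal some $\hat x\in X$ after a finite time.

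Under (\ref{d1}), $\dot x_i=v_i=\lambda(y_i-x_i)$. Hence $x_i$, $v_i$ and $u_i$ are bounded, and (a) follows.

Under (\ref{d2}), $\|u_i\|\le3\sqrt m$, and each component $e$ of $x_i-\hat x$ eventually obeys $\ddot e=-2\sgn(e)-\sgn(\dot e)$. This is the twisting algorithm, all of whose Filippov solutions reach $e=\dot e=0$ in finite time and stay there \cite{Lev}.
\end{proof}

\subsection{Jointly Connected Graphs}
For asymptotic optimization, it suffices that the union of the graphs over each time window of a fixed length be connected \cite{NO,LRYG}. We now show that this does not suffice for finite-time optimization, even with unlimited communication between neighbors.

Let $\Omega_i=\R^m$, and fix the initial positions. Fix also a switching signal such that, for each $k\ge0$, some nonempty proper subset $S_k\subset\mathcal I$ has no edge to its complement during $[k,k+1)$. An example is given by three agents whose edges $(1,2)$ and $(2,3)$ are present in alternate periods. In this example, the union over any window of length two is connected.

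Let $\mathcal F$ be the class of tuples $f=(f_1,\dots,f_n)$ of $C^2$ functions with $\frac12I\preceq\nabla^2f_i\preceq\frac32I$. A \emph{local algorithm} assigns to each $f\in\mathcal F$ continuous trajectories $x_i$ from the given initial positions, of finite length on bounded time intervals, with the following property.
\begin{quote}
Let $S$ be $S_k$ or its complement. Suppose that $\tilde f\in\mathcal F$ satisfies $\tilde f_i=f_i$ near $x_i([0,k])$ for all $i$, and near $x_i([0,k+1])$ for all $i\in S$. Then the agents in $S$ have the same trajectories on $[0,k+1]$ under $\tilde f$ as under $f$.
\end{quote}
This covers every deterministic causal scheme with locally integrable velocities in which $f_i$ is measured only at the position of agent $i$ and information travels only along edges. Applying the property to both sides of the cut $S_{k-1}$ shows that a change of $f$ away from the positions visited up to time $k$ does not affect any trajectory on $[0,k]$.

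\begin{theorem}\label{th3}
Let $m\ge2$. For every local algorithm, there is $f\in\mathcal F$ such that no agent ever visits the minimizer of $\sum_if_i$.
\end{theorem}
\begin{proof}
We construct tuples $f^k\in\mathcal F$ and nested closed balls $B_k$ with three properties: the center $o_k$ of $B_k$ minimizes $\sum_if_i^k$; $\nabla^2f^k_i=I$ on $B_k$; and, under $f^k$, no agent meets $B_k$ during $[0,k]$. To start, take a ball $B_0$ containing no initial position, and let $f_i^0(s)=\frac12\|s-o_0\|^2$.

Given $f^k$ and $B_k$, let $B'$ be the concentric ball of half the radius. Let $\chi$ be a smooth function supported in $B_k$ and equal to one on $B'$. Choose $i\in S_k$ and $j\notin S_k$. For $\xi,\zeta$ in a ball $U$ about the origin, form $f^{\xi,\zeta}$ by subtracting $\chi(s)\xi^\top s$ from $f_i^k$ and $\chi(s)\zeta^\top s$ from $f_j^k$. Take $U$ so small that these perturbations and their first two derivatives are bounded in norm by $2^{-k-2}$, and that
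\[
o(\xi,\zeta)=o_k+(\xi+\zeta)/n
\]
lies in the interior of $B'$. Since $\sum_{k\ge0}2^{-k-2}=\frac12$, we have $f^{\xi,\zeta}\in\mathcal F$. Its team minimizer is $o(\xi,\zeta)$.

The trajectories on $[0,k]$ do not depend on $(\xi,\zeta)$. By the defining property, the trajectories on $[0,k+1]$ of the agents in $S_k$ depend only on $\xi$, and those of the other agents depend only on $\zeta$. Let $\Gamma(\xi)$ and $\Gamma'(\zeta)$ be the compact sets traced by the two groups. Let $U_L$ and $U_L'$ be the sets of $\xi$ and $\zeta$, respectively, for which the corresponding trajectories all have length at most $L$. Both families increase to $U$, so for some integer $L$ both sets have positive outer measure.

For $h\in(0,1)$, take maximal $h$-separated subsets $A\subset U_L$ and $A'\subset U_L'$. The balls of radius $h$ about their points cover $U_L$ and $U_L'$. So each of these finite sets has at least $ch^{-m}$ points, where $c>0$ does not depend on $h$. For fixed $\xi\in A$, the points $o(\xi,\zeta)$, $\zeta\in A'$, are $h/n$-separated. Hence $\Gamma(\xi)$ contains at most $n(1+nL/h)$ of them. The same holds with the two groups exchanged. Thus the fraction of pairs in $A\times A'$ with $o(\xi,\zeta)\in\Gamma(\xi)\cup\Gamma'(\zeta)$ is $O(h^{m-1})$.

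For small $h$, some pair therefore has $o(\xi,\zeta)\notin\Gamma(\xi)\cup\Gamma'(\zeta)$. Set $f^{k+1}=f^{\xi,\zeta}$, and let $B_{k+1}\subset B'$ be a closed ball about $o(\xi,\zeta)$ that misses both sets. This completes the induction.

The tuples $f^k$ converge uniformly, with two derivatives, to some $f\in\mathcal F$. The centers $o_k$ converge to a point $o\in\bigcap_kB_k$, and $\sum_i\nabla f_i(o)=0$. Since $f=f^k$ outside $B_k$, the trajectories on $[0,k]$ under $f$ are those under $f^k$, and they avoid $B_k$. As $k$ is arbitrary, the minimizer $o$ is never visited.
\end{proof}

\section{An Example}\label{sec:ex}
We compare the two single-integrator algorithms on an example that can be treated analytically. Consider eight agents in the plane, with a graph that switches among the connected spanning subgraphs of a ring. Let $\Omega_i=\R^2$ and
\[
f_i(s)=s_1^2+\int_0^{|s_2|}\tau e^{-1/\tau}\,d\tau+a_i^\top s,\qquad\sum_{i=1}^8a_i=0 .
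\]
Each $f_i$ is smooth and convex and has a unique minimizer, as \cite{LR} requires, and $X=\{0\}$. Along the second axis, the team objective function vanishes at the origin faster than every power. It is therefore not strongly convex, has a singular Hessian at the origin, and violates the Polyak--\L ojasiewicz inequality.

Suppose that, under the algorithm of \cite{LR}, the agents move together and their second coordinate is $r>0$. Averaging their dynamics gives $\dot r=-re^{-1/r}$, and so
\[
\frac d{dt}e^{1/(2r)}=\frac1{2r}e^{-1/(2r)}\le1 .
\]
Hence $r(t)\ge1/[2\ln(t+c)]$ for some constant $c$, and the time needed for accuracy $\epsilon$ is exponential in $1/\epsilon$. Under (\ref{alg})--(\ref{gain}), Theorem~\ref{th1} places all agents exactly at the origin after a finite time. This remains true if $s_1^2$ is replaced by $|s_1|$, although the local functions are then nondifferentiable and may be unbounded below.

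\section{Conclusions}
We showed that directions to neighbors are enough for single-integrator agents to solve a general convex team problem exactly and in finite time, with bounded adaptive gains and arbitrary switching among connected graphs. The proof combined an energy identity with an approximate self-contraction property of the common trajectory. For double integrators, we obtained any assigned exponential rate from relative measurements, and finite-time convergence when one internal variable is shared. In dimension at least two, uniform joint connectivity was shown to be insufficient for every local algorithm. The results concern ideal continuous-time dynamics, and the effects of sampling and measurement noise remain to be studied.

\begin{thebibliography}{99}
\bibitem{LR} P. Lin and W. Ren, ``Distributed adaptive gradient optimization algorithm,'' arXiv:1703.08896, 2017.
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
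\bibitem{GC} B. Gharesifard and J. Cort\'es, ``Distributed continuous-time convex optimization on weight-balanced digraphs,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{LRYG} P. Lin, W. Ren, C. Yang, and W. Gui, ``Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes,'' arXiv:1703.08898, 2017.
\bibitem{ZYB} J. Zhang, K. You, and T. Ba\c{s}ar, ``Distributed discrete-time optimization in multi-agent networks using only sign of relative state,'' arXiv:1709.08360, 2017.
\bibitem{LRF} P. Lin, W. Ren, and J. A. Farrell, ``Distributed continuous-time optimization: Nonuniform gradient gains, finite-time convergence, and convex constraint set,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{GBHP} K. Garg, M. Baranwal, A. O. Hero, and D. Panagou, ``Fixed-time distributed optimization under time-varying communication topology,'' arXiv:1905.10472, version of March 2020.
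\bibitem{ZGS} ``Prescribed-time constrained distributed optimization over weight-unbalanced directed graphs: An enhanced zero-gradient-sum approach,'' arXiv:2612.46398.
\bibitem{ZLN} Y. Zhou, M. Li, and M. Nagahara, ``Finite-time optimization via scaled gradient-momentum flows,'' arXiv:2604.12751, 2026.
\bibitem{Shi} X. Shi, ``Finite-time stabilization of inertial optimization dynamics via nonlinear feedback,'' arXiv:2612.00819, 2026.
\bibitem{MP} P. Manselli and C. Pucci, ``Maximum length of steepest descent curves for quasi-convex functions,'' \emph{Geom. Dedicata}, vol. 38, 1991.
\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, ``Rectifiability of self-contracted curves in the Euclidean space and applications,'' \emph{J. Geom. Anal.}, vol. 25, 2015.
\bibitem{DDD} A. Daniilidis, R. Deville, and E. Durand-Cartagena, ``Metric and geometric relaxations of self-contracted curves,'' arXiv:1802.09637, 2018.
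\bibitem{GPR} L. G. Gubin, B. T. Polyak, and E. V. Raik, ``The method of projections for finding the common point of convex sets,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 7, 1967.
\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{Lev} A. Levant, ``Sliding order and sliding accuracy in sliding mode control,'' \emph{Int. J. Control}, vol. 58, 1993.
\bibitem{NE} I. Nagesh and C. Edwards, ``A multivariable super-twisting sliding mode approach,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{Mad} C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet, ``Hamiltonian descent methods,'' arXiv:1809.05042, 2018.
\end{thebibliography}

\end{document}
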